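# A short convergence proof for the generalized SOR-like and SSOR-like methods for symmetric saddle-point problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wen, Wu and Guan proved convergence theorems for two iterations, the GNSOR-like and GNSSOR-like methods, for saddle-point systems with a symmetric positive definite leading block and a constraint block of full column rank. We derive both results from one energy identity, with no characteristic equation and no test for the location of roots. For the first method the preconditioner is symmetric positive definite. For the second it need only be nonsingular, with a preconditioned Schur complement that has real eigenvalues. The conditions obtained are necessary and sufficient. An example shows that the bounds $0<\omega,\tau<2$, listed as necessary in the original theorem on the second method, must instead be read as hypotheses. Our criterion also covers parameters outside these bounds.

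**Keywords:** Saddle-point problems; SOR-like method; Energy identity; Convergence

## 1 Introduction

We study stationary iterations for the linear system

$$
\begin{pmatrix} A & B\\ B^T & 0\end{pmatrix}\begin{pmatrix} y\\ z\end{pmatrix}=\begin{pmatrix} p\\ q\end{pmatrix}. \tag{1.1}
$$

Throughout, $A\in\mathbb R^{m\times m}$ is symmetric positive definite and $B\in\mathbb R^{m\times n}$ has full column rank. The Schur complement $S=B^TA^{-1}B$ is then positive definite, and (1.1) is uniquely solvable. The survey [4] describes the uses of such systems in fluid dynamics, optimization and least squares. The methods below involve a nonsingular preconditioner $Q\in\mathbb R^{n\times n}$, and we write $J=Q^{-1}S$.

Golub et al. [8] introduced the SOR-like method for (1.1), and Bai et al. [1] analyzed its two-parameter extension, the GSOR method. Symmetric versions were studied in [7, 19, 21], and relations among the many variants in [9, 10]. The usual analysis eliminates one block of an eigenvector, treats the exceptional eigenvalues separately, derives a quadratic equation for the others, and applies the root test in Young's book [20]. The Rayleigh-quotient version of Bai and Wang [2] also passes through a quadratic equation and a root test. Norm estimates for the related inexact Uzawa methods are given in [5, 6, 13, 22].

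Wen et al. [18] proposed the four-parameter GNSOR-like and GNSSOR-like methods. Their convergence results, Theorems 3.3 and 3.5 of [18], are proved by carrying out the quadratic analysis once for each method. The first method is GSOR with renamed parameters, so the proof in [1] also applies to it.

In this paper we replace that analysis by one observation. If the sign of the second equation in (1.1) is reversed, the GNSOR-like method comes from a splitting $\mathcal M-\mathcal N$ whose **sum** $\mathcal M+\mathcal N$ is symmetric when $Q$ is. The quadratic form of this sum never increases along the error sequence, and the convergence condition says exactly that this form is positive definite. The GNSSOR-like method then reduces to the same case by merging two of its steps.

The tools are classical. The energy argument follows the pattern of the Ostrowski–Reich theorem [14, 15], Stein's theorem [17] and Samarskii's stability theory for two-level schemes [16]. Energies with a bilinear cross term are also used for alternating gradient descent–ascent [3, 12]. Merging the steps of a symmetric sweep is familiar from two-cyclic SOR theory [11], and appears for Uzawa methods in [6, Sect. 2.3]. Our contribution is the resulting short proof of the exact conditions, which we have not seen elsewhere. It uses no result from the papers cited.

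Section 2 recalls the two methods and factors their iteration matrices. Section 3 contains the proofs. Section 4 gives the example that corrects the statement of [18, Theorem 3.5], and Sect. 5 concludes.

## 2 Methods

As in [18], the parameters satisfy $\alpha,\omega,\tau>0$ and $\beta\ge0$. A method is *convergent* if its iterates tend to the solution of (1.1) from every initial guess. Equivalently, its iteration matrix has spectral radius $\rho(\cdot)<1$. For real $a$ and $t$, define

$$
\mathcal Y(a)=\begin{pmatrix}(1-a)I&-aA^{-1}B\\0&I\end{pmatrix},\qquad
\mathcal Z(t)=\begin{pmatrix}I&0\\tQ^{-1}B^T&I\end{pmatrix},\qquad
\mathcal G(a,t)=\mathcal Z(t)\mathcal Y(a).
$$

### 2.1 The GNSOR-like method

For $\beta\tau\ne1$, the method is

$$
\begin{cases}
y_{k+1}=(1-\alpha\omega)y_k+\alpha\omega A^{-1}(p-Bz_k),\\[2pt]
z_{k+1}=z_k+\dfrac{\tau}{1-\beta\tau}\,Q^{-1}(B^Ty_{k+1}-q).
\end{cases}
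$$

Its iteration matrix is $\mathcal G\big(\alpha\omega,\ \tau/(1-\beta\tau)\big)$.

### 2.2 The GNSSOR-like method

Put $d=1-\omega+\alpha\omega$ and $e=(1-\beta\tau)(1-\tau+\beta\tau)$, assume $de\ne0$, and set

$$
b=\frac{\alpha\omega}{d},\qquad c=\frac{\alpha\omega(2-\omega)}{d},\qquad s=\frac{\tau(2-\tau)}{e}.
$$

Since $\alpha\omega=bd$, we have

$$
\alpha\omega+b(1-\alpha\omega)=b(2-\omega)=c. \tag{2.1}
$$

With $r_k=y_k+A^{-1}(Bz_k-p)$, the recurrence of [18, Sect. 2.3] reads

$$
\begin{cases}
z_{k+1}=z_k+sQ^{-1}\big(B^T(y_k-\alpha\omega r_k)-q\big),\\
y_{k+1}=y_k-c\,r_k-bA^{-1}B(z_{k+1}-z_k).
\end{cases}
$$

By (2.1), it consists of the three steps

$$
\hat y=y_k-\alpha\omega r_k,\qquad
z_{k+1}=z_k+sQ^{-1}(B^T\hat y-q),\qquad
y_{k+1}=\hat y-b\big(\hat y+A^{-1}(Bz_{k+1}-p)\big).
$$

Its iteration matrix is therefore $\mathcal T=\mathcal Y(b)\,\mathcal Z(s)\,\mathcal Y(\alpha\omega)$.

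## 3 Convergence analysis

Both theorems follow from the condition

$$
0<a<2\qquad\text{and}\qquad 0<at\mu<2(2-a)\quad\text{for every eigenvalue }\mu\text{ of }J. \tag{3.1}
$$

**Lemma 3.1** *Let $Q$ be symmetric and nonsingular, and let $at\neq0$. Then $\rho(\mathcal G(a,t))<1$ if and only if (3.1) holds.*

*Proof* We have $\mathcal G=\mathcal G(a,t)=\mathcal M^{-1}\mathcal N$, where

$$
\mathcal M=\begin{pmatrix}\frac1aA&0\\-B^T&\frac1tQ\end{pmatrix},\qquad
\mathcal N=\begin{pmatrix}(\frac1a-1)A&-B\\0&\frac1tQ\end{pmatrix}.
$$

Hence

$$
\mathcal M-\mathcal N=\begin{pmatrix}A&B\\-B^T&0\end{pmatrix},\qquad
\mathcal W:=\mathcal M+\mathcal N=\begin{pmatrix}(\frac2a-1)A&-B\\-B^T&\frac2tQ\end{pmatrix}=\mathcal M(I+\mathcal G).
$$

Let $x=\binom yz$ be a complex vector and let $x'=\binom{y'}{z'}=\mathcal Gx$. The equation $\mathcal Mx'=\mathcal Nx$ can be written as $\mathcal W(x-x')=(\mathcal M-\mathcal N)(x+x')$. Multiply by $(x+x')^*$ and take real parts. As $\mathcal W$ is symmetric and the skew-symmetric part of $\mathcal M-\mathcal N$ drops out, we obtain

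$$
x^*\mathcal Wx-x'^*\mathcal Wx'=(y+y')^*A(y+y'). \tag{3.2}
$$

Suppose that $\mathcal W$ is positive definite and that $\mathcal Gx=\lambda x$ with $x\ne0$. Then $\lambda\neq-1$, because $\mathcal W=\mathcal M(I+\mathcal G)$ is nonsingular. Also $y\ne0$, because otherwise the first block row gives $Bz=0$, and so $x=0$. Thus (3.2) yields

$$
(1-|\lambda|^2)\,x^*\mathcal Wx=|1+\lambda|^2\,y^*Ay>0,
$$

and $|\lambda|<1$.

Conversely, suppose that $\rho(\mathcal G)<1$. By (3.2), the form of $\mathcal W$ is nonincreasing along the sequence $x,\mathcal Gx,\mathcal G^2x,\dots$, which tends to zero. So $x^*\mathcal Wx\ge0$ for every $x$. Since $\mathcal W=\mathcal M(I+\mathcal G)$ is nonsingular, it is positive definite.

Finally, $\mathcal W$ is positive definite exactly when $0<a<2$ and the Schur complement $\frac2tQ-\frac a{2-a}S$ is positive definite. Multiplying the latter by $S^{-1/2}$ on both sides gives a symmetric matrix with eigenvalues $\frac{2}{t\mu}-\frac{a}{2-a}$, where $\mu$ runs over the eigenvalues of $J$. For $0<a<2$, these are all positive exactly when the second part of (3.1) holds. □

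The next theorem contains [18, Theorem 3.3], which asserts the "if" part under the additional restriction $\omega,\tau<2$.

**Theorem 3.2** *Let $Q$ be symmetric positive definite, let $\beta\tau\ne1$, and put $\rho=\rho(J)$. The GNSOR-like method is convergent if and only if*

$$
0<\alpha<\frac2\omega,\qquad 0<\frac{\alpha\rho\omega\tau}{1-\beta\tau}<2(2-\alpha\omega).
$$

*Proof* The eigenvalues of $J$ are positive and the largest is $\rho$. These inequalities are therefore (3.1) with $a=\alpha\omega$ and $t=\tau/(1-\beta\tau)$, and Lemma 3.1 applies. □

*Remark* For $0<a<2$, the matrix $-\mathcal G(a,t)$ is the block SOR matrix of $\mathcal W$ with relaxation factors $2-a$ and $2$. Lemma 3.1 is thus an Ostrowski–Reich theorem in which one factor has the boundary value $2$. The rank condition on $B$ is what keeps the energy of an eigenvector strictly decreasing.

Theorem 3.5 of [18] does not require $Q$ to be symmetric, so we remove that assumption.

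**Lemma 3.3** *Let $Q$ be nonsingular and let $J$ have real eigenvalues. For all real $a$ and $t$, we have $\rho(\mathcal G(a,t))<1$ if and only if (3.1) holds.*

*Proof* If $at=0$, then $\mathcal G$ is $\mathcal Y(a)$ or $\mathcal Z(t)$. It has the eigenvalue $1$, and (3.1) fails. So let $at\ne0$.

Put $E=A^{-1}B$ and $F=Q^{-1}B^T$, so that $FE=J$. On expanding $(\mathcal Z\mathcal Y)^k$, we see that its diagonal blocks are polynomials in $EF$ and in $FE$, respectively, with coefficients depending only on $a$, $t$ and $k$. Moreover, $\operatorname{tr}(EF)^j=\operatorname{tr}J^j$ for $j\ge1$. Hence the traces of all powers of $\mathcal G$ depend on $Q$ only through the eigenvalues $\mu_1,\dots,\mu_n$ of $J$. By Newton's identities, so does the spectrum of $\mathcal G$.

The $\mu_i$ are real and nonzero, and the symmetric matrix

$$
\widetilde Q=S^{1/2}\operatorname{diag}(\mu_1^{-1},\dots,\mu_n^{-1})\,S^{1/2}
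$$

gives $\widetilde Q^{-1}S$ these same eigenvalues. Replace $Q$ by $\widetilde Q$ and apply Lemma 3.1. □

**Theorem 3.4** *Let $Q$ be nonsingular, let $J$ have real eigenvalues with extremes $\mu_{\min}$ and $\mu_{\max}$, and let $de\ne0$. The GNSSOR-like method is convergent if and only if*

$$
0<c<2\qquad\text{and}\qquad 0<cs\mu<2(2-c)\quad\text{for every eigenvalue }\mu\text{ of }J. \tag{3.3}
$$

*In particular, let $0<\omega,\tau<2$, and consider the conditions*

$$
\frac1\alpha<\frac{\omega^2}{2(\omega-1)}\quad\text{if }1<\omega<2, \tag{3.4}
$$

$$
\frac{\alpha\omega\tau(2-\omega)(2-\tau)\,\mu}{de}<2\left[1+\frac{(1-\alpha\omega)(1-\omega)}{d}\right]. \tag{3.5}
$$

(i) *If $\mu_{\min}>0$, the method is convergent if and only if $e>0$, (3.4) holds, and (3.5) holds for $\mu=\mu_{\max}$.*

(ii) *If $\mu_{\max}<0$, the method is convergent if and only if $e<0$, (3.4) holds, and (3.5) holds for $\mu=\mu_{\min}$.*

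*Proof* Block multiplication and (2.1) give $\mathcal Y(\alpha\omega)\mathcal Y(b)=\mathcal Y(c)$. A cyclic permutation of square factors preserves eigenvalues, so $\mathcal T$ has the eigenvalues of

$$
\mathcal Z(s)\,\mathcal Y(\alpha\omega)\,\mathcal Y(b)=\mathcal G(c,s).
$$

Lemma 3.3 now gives (3.3).

It remains to rewrite (3.3) when $0<\omega,\tau<2$. We have

$$
cd=\alpha\omega(2-\omega)>0,\qquad (2-c)d=\alpha\omega^2-2(\omega-1).
$$

The two quantities add up to $2d$, so $0<c<2$ holds exactly when the second is positive. This is automatic for $\omega\le1$, and it is (3.4) for $\omega>1$. When it holds, $cs\mu$ has the sign of $e\mu$. Since $1-c=(1-\alpha\omega)(1-\omega)/d$, the inequality $cs\mu<2(2-c)$ is (3.5). Its left side is largest at $\mu_{\max}$ when $e>0$ and at $\mu_{\min}$ when $e<0$. This proves (i) and (ii). □

*Remark* Parts (i) and (ii) are the two parts of [18, Theorem 3.5]. That theorem also lists the condition $1/\alpha>\omega^2/(2(\omega-1))$ for $0<\omega<1$, which always holds because its right side is negative. The only other difference is that [18] places $0<\omega,\tau<2$ among the necessary and sufficient conditions. The sufficiency claimed there is proved above in full. The necessity of these two bounds is false, as the next section shows.

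## 4 An example

**Example 4.1** For any $A$ and $B$ as in (1.1), choose $Q=S$, so that $J=I$, and take

$$
\alpha=\tfrac13,\qquad \beta=0,\qquad \omega=\tau=3.
$$

Then $d=-1$ and $e=-2$, so the hypotheses of [18, Theorem 3.5(i)] hold. Also $b=-1$, $c=1$ and $s=\frac32$. The recurrence of Sect. 2.2 gives

$$
\mathcal T=\begin{pmatrix}0&-\frac52A^{-1}B\\[2pt]0&-\frac12I\end{pmatrix},\qquad \rho(\mathcal T)=\tfrac12 .
$$

The GNSSOR-like method converges although both $\omega$ and $\tau$ exceed $2$. This agrees with (3.3), since $0<cs=\frac32<2=2(2-c)$.

## 5 Concluding remark

The convergence conditions for both methods express the positive definiteness of one symmetric matrix, after two steps are merged and $Q$ is symmetrized in the GNSSOR-like case. Identity (3.2) gives their sufficiency and their necessity. The argument does not compute the convergence factor or the optimal parameters, for which the explicit eigenvalue relation of [1] remains the appropriate tool.
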